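# A multigrid method for quasi-variational inequalities in three dimensions: the bound on the number of levels has optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea's multigrid method for quasi-variational inequalities treats the derivative of a strongly convex functional perturbed by an operator with a small Lipschitz constant $c$. In three dimensions, his convergence condition allows only $O(\log(1/c))$ levels. We prove that this order cannot be improved under the hypotheses of that theory. We consider the zero obstacle, uniform meshes of the cube, and nodal relaxation in lexicographic or standard multicolor order. For every large number $J$ of levels, we construct a functional whose condition number is bounded independently of $J$, and an operator with $c\le 2^{-J/700}$, for which all four variants of the method have the same nonconstant periodic orbit. Such examples also exist when the operator is frozen for any prescribed number, up to $2^{J/2000}$, of consecutive cycles. The functional and the operator are obtained by interpolation. They depend on $J$ and are not required to be local.

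## 1. Introduction

Multigrid methods for obstacle problems are surveyed by Gräser and Kornhuber in [7]. One family of methods writes the convex set as a sum of convex sets, one on each level. Its global convergence rate was estimated by Tai in [12] and, for non-quadratic functionals, by Badea in [2]. Recently, Park [11] determined the sharp mesh dependence of the contraction factors of several multigrid methods for quadratic problems, including a constraint decomposition method. In these minimization problems, adding levels can slow the iteration, but it does not destroy convergence.

In [3], Badea extended the method to the inequality

$$u\in K:\qquad \langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for all }v\in K.$$

Here $F$ has convexity constant $\alpha$, and $F'$ and $T$ have Lipschitz constants $\beta$ and $c$. The problem is uniquely solvable when $c<\alpha$. Convergence of the method, however, is obtained under a condition which involves the number $J$ of levels. On dyadic meshes in three dimensions, condition (45) of [3] reads

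$$J^{1/2}\,2^{J/2}\le \frac{\alpha^2}{C\,c\,\beta}. \tag{1}$$

Thus $c$ has to be exponentially small in $J$. The exponential factor enters through a stability constant of the level decomposition, and one might expect it to affect only the speed of convergence.

We show that an exponential condition is necessary, even for bounded $\beta/\alpha$, in the class of all smooth strongly convex $F$ and Lipschitz $T$. Consequently, for fixed and sufficiently large $\beta/\alpha$, the first number of levels at which the method can fail is of order exactly $\log(\alpha/c)$. We use standard finite element spaces, the level decomposition prescribed in [3], and nodal relaxation in the usual orders. We do not determine the best exponent in (1), and we make no claim for local differential operators.

The mechanism is the following, with powers of $J$ omitted. We make the iterates travel a distance $n^{3/4}$ in $n$ cycles while losing an energy of order $n$. Over this distance, an operator with Lipschitz constant $c$ can supply an energy of order $c\,n^{3/2}$. Hence $c\approx n^{-1/2}$ sustains the motion. To produce such an orbit, coarse corrections must be forbidden and permitted at chosen times. We achieve this by changing the iterate at isolated nodes. These changes control the level decomposition, although in three dimensions they have a very small $H^1$ norm. This allows $n$ to be exponentially large in $J$.

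Several ingredients have precedents. Our multiscale curve is modeled on Assouad's snowflake embedding [1]. Long motion with little energy loss underlies the nonconvergent products of projections of Kopecká, Müller and Paszkiewicz [9], [10]. The capacity of arrays of small holes is familiar from Cioranescu and Murat [5]. Convex interpolation was used to construct counterexamples in optimization by Bolte and Pauwels [4] and by Goujaud, Dieuleveut and Taylor [6]. We use the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Divergent linear V-cycles were recently constructed by Wong [14], but they rely on an imbalanced Galerkin relation, which is absent here.

Section 2 describes the algorithm and states the main theorem. Section 3 constructs a periodic sequence of corrections in one small cube. In Section 4, we combine many such cubes and construct $F$ and $T$. Section 5 gives the two-sided estimate of the number of levels.

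## 2. The multigrid algorithm and the main result

Let $\Omega=(0,1)^3$. For $j=1,\dots,J$, we take the grid of size $h_j=2^{-j}$ and divide each of its cubes into the six tetrahedra sharing the diagonal of direction $(1,1,1)$. Let $V_j\subset H_0^1(\Omega)$ be the corresponding nested spaces of linear finite elements, with nodal basis functions $\phi_{jx}$. We write

$$V=V_J,\qquad K=\{v\in V:v\ge0\},\qquad (u,v)=\int\nabla u\cdot\nabla v,\qquad \|v\|^2=(v,v),$$

and identify $V'$ with $V$. The letter $C$ denotes positive absolute constants.

We have $\int\phi_{jx}=h_j^3$ and $\|\phi_{jx}\|^2=6h_j$. For $x\ne y$, the product $(\phi_{jx},\phi_{jy})$ is $-h_j$ if $y$ is one of the six axis neighbors of $x$, and is zero otherwise. If $|v|_q$ denotes the $\ell^q$ norm of the level $j$ nodal values, the Sobolev inequality gives

$$|v|_\infty\le |v|_6\le Ch_j^{-1/2}\|v\|,\qquad v\in V_j. \tag{2}$$

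We normalize $\alpha=1$ and assume that, for all $u,v\in V$,

$$(F'(v)-F'(u),v-u)\ge\|v-u\|^2,\qquad \|F'(v)-F'(u)\|\le\beta\|v-u\|, \tag{3}$$

$$\|T(v)-T(u)\|\le c\|v-u\|,\qquad c<1. \tag{4}$$

By [3, Proposition 1], there is a unique solution of

$$u\in K:\qquad (F'(u)+T(u),v-u)\ge0\quad\text{for all }v\in K. \tag{5}$$

We recall the level decomposition of $v\in K$ used in [3]. Put $v^{[J]}=v$ and $v^{[0]}=0$. For $j=J-1,\dots,1$, let $v^{[j]}\in V_j$ have at the node $x$ the value $\min_{\operatorname{supp}\phi_{jx}}v^{[j+1]}$. Then $0\le v^{[j-1]}\le v^{[j]}\le v$, so that

$$v^{[j]}-v^{[j-1]}=\sum_x g_{jx}(v)\phi_{jx},\qquad g_{jx}(v)\ge0.$$

We shall use three consequences of the definition, for a node $x$ of level $j$.

- **(D1)** $v^{[j]}(x)$ is at least the minimum of $v$ over the finest nodes $y$ with $|y-x|_\infty<2h_j$. This follows by induction, since $h_j+\dots+h_{J-1}<2h_j$.
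- **(D2)** If $j$ is not the finest level, then $v^{[j]}(x)\le v(y)$ for every level $j$ axis neighbor $y$ of $x$.
- **(D3)** If $v^{[j]}=v^{[j-1]}$ at a point where $\phi_{jx}>0$, then $g_{jx}(v)=0$. In particular, this holds if $v$ vanishes at such a point.

To order the nodes, we fix a partition of the eight parity classes of $x/h_j$ into colors. The colors are visited in a fixed order. Within a color the order is lexicographic, the first coordinate being the most significant. This includes the lexicographic, red-black and eight-color orders. We denote the order by $\preceq$.

**Algorithm 1** ([3, Section 4]). Given $u^t\in K$, set $y=u^t$. For $j=J,\dots,1$, and for each node $x$ of level $j$ in turn, replace $y$ by $y^+=y+w\phi_{jx}$, where $w\in\mathbb R$ satisfies

$$w\ge-g_{jx}(u^t),\qquad s:=(F'(y^+)+T(\hat y),\phi_{jx})\ge0,\qquad s\,\big(w+g_{jx}(u^t)\big)=0. \tag{6}$$

The final value of $y$ is $u^{t+1}$.

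In the four variants of [3], $\hat y$ is, respectively, $y^+$, $y$, the value of $y$ at the beginning of level $j$, and $u^t$. We also consider the *$\kappa$-frozen variant*, in which $\hat y=u^{\kappa\lfloor t/\kappa\rfloor}$. It is a fixed point iteration for $T$ with $\kappa$ inner multigrid cycles. In every variant, (6) has a unique solution because $c<1$.

**Theorem 2.1.** *There are absolute constants $\beta_0$ and $J_0$ with the following property. Let $J\ge J_0$, let $\kappa$ be an integer with $1\le\kappa\le2^{J/2000}$, and fix one of the above node orders. Then there exist $F$ and $T$ satisfying (3) and (4) with*

$$\beta=\beta_0,\qquad c=2^{-J/700},$$

*and $u^0\in K$, such that the four variants of Algorithm 1 and the $\kappa$-frozen variant generate the same nonconstant periodic sequence $(u^t)$.*

**Remark 1.** The closing discussion in [3] relates the restriction on $J$ to the absence of a coercivity or monotonicity assumption on $F'+T$. In Theorem 2.1, this operator is strongly monotone with constant $1-2^{-J/700}$. Such an assumption therefore does not remove the restriction.

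For the proof, we put

$$\nu=\lfloor J/320\rfloor,\qquad n=2^\nu,\qquad m=20\nu,\qquad r=210\nu+1,$$

$$\mathcal P=\{2\nu+1,\dots,3\nu\},\qquad \mathcal L=\{1,2,4,\dots,n\}.$$

We always assume that $J$ is large, so that $\kappa\le n^{1/5}$. The period $P$ will be a multiple of $\kappa n$ with $n^{105}\le P\le2n^{105}$.

In Sections 3 and 4, we dilate $\Omega$ by $2^{J-r}\ge n^{110}/2$ and renumber the levels so that again $h_j=2^{-j}$. The finest level is then $r$, and there are also levels $j\le0$. The dilation multiplies the inner product by a constant. It changes neither the algorithm nor the ratios $\beta/\alpha$ and $c/\alpha$.

## 3. A periodic sequence of corrections in one cube

For an open grid cube $Q$, let $V(Q)$ and $V_j(Q)$ consist of the functions of $V$ and $V_j$ which vanish outside $Q$. In this section, $Q$ is a unit cube with integer vertices, written in local coordinates as $(0,1)^3$. If $u\in K$ vanishes on $\partial Q$, then $u^{[0]}=0$ on $Q$. Moreover, the numbers $g_{jx}(u)$ with $x\in Q$, $j\ge1$, depend only on $u|_Q$.

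We say that $\rho\in V(Q)$ *drives* $w\in V_j(Q)$ at $u$ if, for every level $j$ node $x\in Q$,

$$w(x)\ge-g_{jx}(u),\qquad s_x:=\Big(\rho+\sum_{y\preceq x}w(y)\phi_{jy},\phi_{jx}\Big)\ge0,\qquad s_x\big(w(x)+g_{jx}(u)\big)=0. \tag{7}$$

Thus $w$ is the result of one projected Gauss–Seidel sweep for the Laplacian, starting with the residual $\rho$. We call $w$ *admissible* if it satisfies the first inequality in (7). Every nonnegative $w$ is admissible.

**Lemma 3.1.** *For $w\in V_j(Q)$ there is $S_jw\in V_j(Q)$, with $\|S_jw\|\le Ch_j^{1/2}|w|_{6/5}$, which drives $w$ whenever $w$ is admissible. Every partial sum of the nodal expansion of $w$ satisfies the same norm bound.*

*Proof.* Define $S_jw$ by

$$(S_jw,v)=-\sum_xv(x)\sum_{y\preceq x}w(y)(\phi_{jy},\phi_{jx}),\qquad v\in V_j(Q).$$

Then all $s_x$ vanish. The right-hand side is bounded by $Ch_j|w|_{6/5}|v|_6$, and (2) gives the estimate. The partial sums have norm at most $Ch_j^{1/2}|w|_2\le Ch_j^{1/2}|w|_{6/5}$. ∎

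We introduce the functions

$$\xi(s)=\max\{0,\min\{s,4,12-s\}\},\qquad \chi(s)=\max\{0,1-|s|\}.$$

Fix $p\in\mathcal P$ and $L\in\mathcal L$. For $0\le\tau<P$, set

$$X(\tau)=L^{3/4}\xi(\tau/L),\qquad R(\tau)=L^{3/4}\chi(\tau/L-6),$$

and extend both functions with period $P$. The next proposition raises a basis function, holds it against a large residual, and lowers it again.

**Proposition 1.** *There exist*

- *$e,e^*\in V(Q)$ with $\|e\|=(e,e^*)=1$ and $\|e^*\|\le C$, and*
- *$P$-periodic sequences $u^\tau\in K\cap V(Q)$, $w_j^\tau\in V_j(Q)$ and $\rho_j^\tau\in V(Q)$, for $1\le j\le r$,*

*such that $u^{\tau+1}=u^\tau+\sum_jw_j^\tau$, the residual $\rho_j^\tau$ drives $w_j^\tau$ at $u^\tau$, and the following estimate holds.*

*Put $\tau'=\tau$ if $j\ge p$ and $\tau'=\tau+1$ if $j<p$, and let*

$$\varepsilon_j(\tau)=\|\rho_j^\tau-R(\tau')e^*\|+\max_y\|y-u^0-X(\tau')e\|.$$

*Here $y$ ranges over the sums of $u^\tau+\sum_{l>j}w_l^\tau$ and an initial partial sum, possibly empty, of $w_j^\tau$. Then, for all integers $t$ and all $j$,*

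$$\sum_{i=0}^{P/L-1}\varepsilon_j(t-iL)^2\le C\big(\mathbf 1_{\{j=p\}}L^{-1/2}+n^{-1/2}\big). \tag{8}$$

*Proof of Proposition 1.* **Step 1. The initial function.** Let $o$ be the center of $Q$ and put $e=\phi_{po}/\|\phi_{po}\|$. Let $f$ be the positive multiple of $\phi_{po}$ with $\int fe=1$. Define $e^*\in V(Q)$ by $(e^*,v)=\int fv$ for $v\in V(Q)$. Since $n^{-3}\le h_p\le n^{-2}$, scaling gives

$$\|f\|_{L^{6/5}}\le C,\qquad \|f\|_{L^1}\le Cn^{-1},\qquad \|f\|_{L^\infty}\le Cn^{15/2}. \tag{9}$$

In particular, $\|e^*\|\le C$. If $\Pi$ is the orthogonal projection onto $V_3(Q)$, then (2) and (9) give $\|\Pi e^*\|\le Cn^{-1}$.

Let $a=4L^{3/4}e(o)$, so that $1\le a\le Cn^{9/4}$. Let $Z$ be the set of level $m$ nodes in $[1/4,3/4]^3$. We call them *holes*, and note that $\#Z\le n^{60}$. The function $u^0$ equals $0$ at the holes and $3a$ at the other finest nodes of $Q$. The construction will preserve the property

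$$0\le u^\tau\le2a\ \text{ on }Z,\qquad u^\tau\ge2a\ \text{ at the other finest nodes of }Q. \tag{10}$$

Let $\Theta\in V_3(Q)$ equal $1$ at the level 3 nodes of $[1/4,3/4]^3$ and $0$ at the remaining ones. Suppose that $u$ satisfies (10) and has the same value $b$ at all holes. Then

$$u^{[3]}=b\,\Theta\ \text{ on }Q,\qquad g_{jz}(u)=0\ \text{ if }j\ge4\text{ and }z\in Z\text{ is a node of level }j. \tag{11}$$

Indeed, the level 3 nodes of $[1/4,3/4]^3$ are holes, and (D1) gives $u^{[3]}=b$ there. The other level 3 nodes of $Q$ have an axis neighbor on $\partial Q$, so (D2) applies. It follows that $u^{[j]}=b$ on $Z$ for all $j\ge3$, and (D3) gives the second assertion.

**Step 2. The corrections.** A period consists of the eight phases below. Corrections which are not mentioned are zero. Outside phase (c), we take $\rho_j^\tau=S_jw_j^\tau$, so only admissibility has to be checked. Note that $R(\tau')=0$ outside phase (c).

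(a) For $0\le\tau<4L$, take $w_p^\tau=L^{-1/4}e$. Altogether this adds $a\phi_{po}$.

(b) For $\tau=4L$, raise all holes to the value $a$ by a correction on level $r$.

(c) For $5L\le\tau<7L$, take

$$\rho_j^\tau=R(\tau')e^*\quad(j\ge4),\qquad \rho_j^\tau=R(\tau')(e^*-\Pi e^*)\quad(j\le3),$$

and define $w=w_j^\tau$ by (7). For $j\le3$ we get $w=0$. For $j\ge4$,

$$w(x)=\max\Big\{-g_{jx}(u^\tau),\ -\frac{R(\tau')}{6h_j}\int f\phi_{jx}+\frac16\sum_{y}w(y)\Big\},$$

where $y$ runs over the axis neighbors preceding $x$. By induction, $w\le0$. By (11), $w(x)=0$ whenever $x$ is a hole. For $4\le j\le m$, every node with $\int f\phi_{jx}>0$ is a hole, and therefore $w=0$ on these levels. For $j>m$, all holes are nodes of level $j$. Thus the holes keep the value $a$.

At most three axis neighbors preceding $x$ have the color of $x$. Taking maxima in the last formula, one color after another, we obtain

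$$|w_j^\tau|_\infty\le Ch_j^2R(\tau')\|f\|_{L^\infty}\le Cn^{33/4}h_j^2 .$$

The sum $W_j$ of the level $j$ corrections made in this phase therefore satisfies

$$W_j\le0,\qquad |W_j|_\infty\le Cn^{37/4}h_j^2,\qquad j>m. \tag{12}$$

Since $Cn^{37/4}\sum_{j>m}h_j^2\le1\le a$, property (10) persists. This justifies the use of (11) throughout the phase.

(d) For $\tau=7L$, raise all holes except $z'=o+(2h_p,0,0)$ to $2a$, on level $r$.

(e) For $8L\le\tau<12L$, take $w_p^\tau=-L^{-1/4}e=-\frac{a}{4L}\phi_{po}$. Suppose that $s\phi_{po}$ has already been subtracted, where $s\le a-a/(4L)$. Then (D1) gives $(u^\tau)^{[p]}(o)\ge2a-s$, and (D2) gives $(u^\tau)^{[p-1]}(o)\le u^\tau(z')=a$. Hence $g_{po}(u^\tau)\ge a/(4L)$, and the correction is admissible.

(f) For $\tau=12L$, raise all holes to $2a$, on level $r$.

(g) In each of the next $n^{20}$ cycles, take $w_j^\tau=-n^{-20}W_j\ge0$ for $j>m$. Afterwards, the function equals $2a$ on $Z$ and $3a$ at the other finest nodes of $Q$.

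(h) In each of the next $P/2$ cycles, lower all holes by $\delta=4a/P$. If $u$ is the current function and $b\ge\delta$ is its value on $Z$, then (11) gives

$$-\delta\sum_{z\in Z}\phi_{rz}=-\frac\delta b\sum_{j=1}^3\big(u^{[j]}-u^{[j-1]}\big)+\delta\Big(\Theta-\sum_{z\in Z}\phi_{mz}\Big)+\delta\sum_{j=m+1}^r\sum_{z\in Z}(\phi_{j-1,z}-\phi_{jz}).$$

We use the terms on the right as the corrections on the levels $1,2,3$, on level $m$, and on the levels $j>m$. The first three are admissible because $\delta\le b$, and the others are nonnegative. Each has at most $Cn^{60}$ nonzero nodal values, all of modulus at most $\delta$.

We have now returned to $u^0$, after $12L+1+n^{20}+P/2\le P$ cycles. The remaining corrections of the period are zero.

**Step 3. Proof of (8).** The quantity $\varepsilon_j(\tau)$ is bounded by the sum of the contributions in the table. The bounds follow from Lemma 3.1, (9) and (12). In the fourth row we use $h_j^{1/2}|w|_{6/5}\le h_j^{-2}|w|_\infty$. The last column bounds the number of indices $i$ in (8) for which the contribution is present.

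| Contribution | Bound on its norm | Indices |
|---|---|---|
| Current correction and residual in (a), (e), only if $j=p$ | $CL^{-1/4}$ | $8$ |
| $R(\tau')\Pi e^*$ in (c) | $Cn^{-1/4}$ | $2$ |
| Corrections from (c) not yet removed in (g) | $Cn^{37/4}\sum_{l>m}h_l\le Cn^{-43/4}$ | $Cn^{20}$ |
| Residual in (g) | $Cn^{37/4}n^{-20}=Cn^{-43/4}$ | $n^{20}$ |
| Accumulated changes of the holes in (b), (d), (f), (h); residuals in (b), (d), (f) | $Ch_r^{1/2}n^{50}a\le Cn^{-211/4}$ | $2n^{105}$ |
| Current corrections and residual in (h) | $Cn^{50}\delta\le Cn^{-211/4}$ | $2n^{105}$ |

Squaring the bounds and multiplying by the numbers of indices, we obtain (8). ∎

## 4. Construction of the functional and the operator

We shall use two extension theorems in a finite-dimensional Hilbert space.

- By Kirszbraun's theorem [8], a Lipschitz map from a subset into the space extends to the whole space with the same constant.
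- By [13, Corollary 1], finitely many triples $(y_i,G_i,F_i)$ are points, gradients and values of a convex function with $\ell$-Lipschitz gradient if and only if, for all $i,k$,

$$F_i-F_k-(G_k,y_i-y_k)\ge\frac1{2\ell}\|G_i-G_k\|^2. \tag{13}$$

The residuals in Proposition 1 change from one level to the next. A Lipschitz gradient can produce these changes only if the iterate moves between the two sweeps. For this purpose we add further cubes, which we call clocks.

*Proof of Theorem 2.1.* The construction involves two absolute constants $A,D\ge1$, chosen in Step 4. Until then, $C$ is independent of them, and $J$ is large in terms of them.

**Step 1. The cubes and the stages.** For $k\in\mathbb Z$, put

$$t(k)=\lfloor k/r\rfloor,\qquad j(k)=r-(k\bmod r).$$

We use two kinds of cubes.

A *working cube* is attached to every triple $(p,L,i)$ with $p\in\mathcal P$, $L\in\mathcal L$ and $i\in\mathbb Z/(P/L)\mathbb Z$. In cycle $t$ it carries the functions of Proposition 1 with $\tau=t-iL$. We denote its vectors $e,e^*$ by $e_{pLi},e^*_{pLi}$.

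A *clock* $Q_i$ is attached to every even $i\in\mathbb Z/Pr\mathbb Z$. Its level is $j=j(i-1)$, and in local coordinates it is $(0,5h_j)^3$. Its *core* is $[2h_j,3h_j]^3$. We choose a vertex $x_i$ of the core which has the last color, and put $\eta_i=\phi_{jx_i}/\|\phi_{jx_i}\|$. Let $U_i\in V(Q_i)$ equal $\eta_i(x_i)$ at all finest nodes of $Q_i$. The clock is *up* if it carries $AU_i$, and *down* if it carries $A(U_i-\eta_i)$. Both functions are nonnegative.

We place the lower corners of the cubes at the points $(8l+2,2,2)$, $l=0,1,\dots$. The working cubes come first, followed by the clocks of levels $1,2,\dots,r$, in this order. There are at most $n^{106}$ cubes, so they fit into the domain. Their spaces $V(Q)$ are mutually orthogonal. Let $W$ be the sum of the spaces of the working cubes.

Clock $i$ will be up in the stages $i,\dots,i+r-1$ modulo $Pr$, and down otherwise. Since $r$ is odd, exactly one clock changes between stages $k$ and $k+1$, and its level is $j(k)$. We make this change by the correction $\pm A\eta_i$ at its node $x_i$, on level $j(k)$ of cycle $t(k)$. *Stage $k$* consists of the nodal steps after the preceding clock change, up to and including this one.

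By the placement of the cubes, the steps of stage $k$ at nodes of the working cubes are exactly those of level $j(k)$. At these steps we prescribe the corrections of Proposition 1. All corrections not yet specified are zero.

This defines a periodic sequence of nodal corrections. Let $y_k$ be the function at the beginning of stage $k$. Let $Y_k$ consist of $y_k$ and the functions reached in this stage before its final clock change. Then $Y_k\subset y_k+W$, and cycle $t$ starts from $u^t=y_{tr}$.

**Step 2. The residuals.** For a clock $i$ of level $j$, define $\gamma_i\in V_j(Q_i)$ and $\gamma_i^+\in V(Q_i)$ by

$$(\gamma_i,v)=\frac{v(x_i)}{\eta_i(x_i)}\quad(v\in V_j(Q_i)),\qquad (\gamma_i^+,v)=\frac{\int_{\rm core}v}{\int_{\rm core}\eta_i}\quad(v\in V(Q_i)).$$

Both have product $1$ with $\eta_i$. Their norms are at most $C$, by (2) and the Sobolev inequality. In stage $k$ we assign to this clock the residual

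$$\begin{cases}-A\gamma_i,&k=i-1,\\ A\gamma_i^+,&i+1\le k\le i+r-2,\\ A\gamma_i,&k=i+r-1,\\ 0,&\text{otherwise (modulo }Pr).\end{cases}$$

Let $\sigma_k$ be the sum of the clock residuals. Let $\rho_k$ be the sum of $\sigma_k$ and the residuals $\rho_{j(k)}^{\,t(k)-iL}$ of all working cubes. We set

$$\rho(y)=\rho_k+y-y_k,\qquad y\in Y_k.$$

Until Step 5, a point $y$ is understood to carry its stage, modulo $Pr$, as a label.

*We claim that every step whose basis function lies in the space of one cube satisfies (6), with $\rho(y^+)$ in place of $F'(y^+)+T(\hat y)$.*

For a working cube this is (7). Consider a clock $i$ of level $j$, and let $u$ be the function at the beginning of a cycle. Every level $j-1$ node of $Q_i$ has an axis neighbor outside $Q_i$, where $u=0$. By (D2), $u^{[j-1]}=0$ on $Q_i$. If the clock is up, (D1) also gives $u^{[j]}=u=A\eta_i(x_i)$ on the core. There are three cases with a nonzero correction or residual.

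- At the two clock changes, the residual of the clock after the step is zero. Raising is admissible. Lowering is admissible because that cycle starts with the clock up, so that $g_{jx_i}(u)=A\eta_i(x_i)$.
- In the stages $i-1$ and $i+r-1$, the only basis functions of $V(Q_i)$ which are visited have level $j$. For $j<r$ this follows from the placement of the clocks. For $j=r$, the other levels visited are at most $1$, and their basis functions do not fit into $Q_i$. Since $\gamma_i$ is orthogonal to $\phi_{jx}$ for the nodes $x\ne x_i$ of $Q_i$, the zero corrections satisfy (6).
- In the stages $i+1,\dots,i+r-2$, only levels $l\ne j$ are visited. Those with $l>j$ belong to a cycle which starts with the clock up. Hence $u^{[l]}=u^{[l-1]}$ on the core. We have $(\gamma_i^+,\phi_{lx})\ge0$, and by (D3) a positive value implies $g_{lx}(u)=0$. Again the zero corrections satisfy (6).

This proves the claim.

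**Step 3. The values of $T$, $F'$ and $F$.** For $p\in\mathcal P$ and $t\in\mathbb Z$, define

$$X_p(t)=\sum_{L\in\mathcal L}\sum_{i\in\mathbb Z}L^{3/4}\xi(t/L-i)\,e_{pLi},\qquad R_p(t)=\sum_{L\in\mathcal L}\sum_{i\in\mathbb Z}L^{3/4}\chi(t/L-i-6)\,e^*_{pLi},$$

$$H_p(t)=-\frac{Dr}{\nu}\,n^{1/4}\sum_{i\in\mathbb Z}\chi(t/n-i-2)\,e_{pni}.$$

Let $d=|s-t|\le P/2$ and $d_n=\min\{d,n\}$. At each scale $L$, only boundedly many coefficients are nonzero. Moreover, $\sum_LL^{3/2}\min\{1,d/L\}^2\le Cd_n^{3/2}$. Therefore

$$\|X_p(s)-X_p(t)\|+\|R_p(s)-R_p(t)\|\le Cd_n^{3/4}, \tag{14}$$

$$\|H_p(s)-H_p(t)\|\le CDn^{-3/4}d_n\le CDn^{-1/2}d_n^{3/4}. \tag{15}$$

The function $\xi$ takes its maximum $4$ on the support of $\chi(\cdot-6)$. Every cube thus contributes a nonnegative amount to $(R_p(t),X_p(t)-X_p(s))$. Since the integer translates of $\chi$ sum to one, a scale with $7L\le d$ contributes $4L^{3/2}$. Hence

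$$(R_p(t),X_p(t)-X_p(s))\ge C^{-1}d_n^{3/2}\,\mathbf 1_{\{d\ge7\}}. \tag{16}$$

Also, $\xi$ has slope $1$ within distance $1$ of the support of $\chi(\cdot-2)$. This gives

$$(H_p(t),X_p(s)-X_p(t))=-\frac{Dr}{\nu}(s-t)\qquad\text{if }d\le n. \tag{17}$$

For every $d$, the left-hand side of (17) has modulus at most $CDn$.

Put $t_p(k)=\lfloor(k+p-1)/r\rfloor$. This equals $t(k)$ if $j(k)\ge p$, and $t(k)+1$ otherwise. Let $z_k$ be the sum of the functions carried by the clocks in stage $k$. Let $u_*$ be the sum, over the working cubes, of the functions $u^0$ of Proposition 1. We define

$$\bar y_k=u_*+z_k+\sum_pX_p(t_p(k)),\qquad \bar G_k=\sigma_k+\sum_p(R_p-H_p)(t_p(k)),$$

$$\bar F_k=-Dk+\frac{Dr}\nu\sum_pt_p(k),\qquad T_k=\sum_pH_p\big(\kappa\lfloor t(k)/\kappa\rfloor\big).$$

All four sequences have period $Pr$, and $|\bar F_k|\le Dr$. For $y\in Y_k$, we prescribe the value $T_k$ of the operator, and the gradient and value

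$$G(y)=\rho(y)-T_k,$$

$$\Phi(y)=\bar F_k+(\bar G_k,y_k-\bar y_k)+(G(y_k),y-y_k)+\tfrac12\|y-y_k\|^2 .$$

By (15) and $\kappa\le n^{1/5}$,

$$\Big\|T_k-\sum_pH_p(t_p(k))\Big\|\le CD\nu^{1/2}\kappa n^{-3/4}\le n^{-1/2}. \tag{18}$$

The sum of the right-hand sides of (8) over $p$ and $L$ is at most $C+C\nu^2n^{-1/2}\le C$. Consequently, $y-\bar y_k$ and $G(y)-\bar G_k$ lie in $W$, and

$$\|y-\bar y_k\|+\|G(y)-\bar G_k\|+\big|\Phi(y)-\bar F_k-(\bar G_k,y-\bar y_k)\big|\le C. \tag{19}$$

**Step 4. The interpolation inequalities.** For $y\in Y_k$ and $y'\in Y_l$, write

$$B(y,y')=\Phi(y')-\Phi(y)-(G(y),y'-y).$$

We prove that, with an absolute constant $0<\theta\le1$,

$$B(y,y')\ge\theta\big(\|y'-y\|^2+\|G(y')-G(y)\|^2\big). \tag{20}$$

If $k=l$, then $B(y,y')=\frac12\|y'-y\|^2$ and $G(y')-G(y)=y'-y$, so (20) holds. Otherwise, by periodicity, we may assume that $1\le\Delta:=|l-k|\le Pr/2$. Set

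$$\mu=\min\{\Delta/r,n\},\qquad \psi=\begin{cases}\Delta,&\Delta\le r,\\ r\mu^{3/2},&\Delta>r.\end{cases}$$

The number $|t_p(l)-t_p(k)|$ is $\lfloor\Delta/r\rfloor$ or $\lceil\Delta/r\rceil$. For $\Delta\le r$, it is nonzero for at most $\Delta$ values of $p$. By (14) and (15), the components in $W$ of $\bar y_l-\bar y_k$ and $\bar G_l-\bar G_k$ have norms at most $C\psi^{1/2}$. In the same way, using (18),

$$\|T_l-T_k\|\le CDn^{-1/2}\psi^{1/2}. \tag{21}$$

Between consecutive stages, only boundedly many clocks change their function or residual. In any stage, at most $r$ clocks are up or have a nonzero residual. Together with (19), this yields

$$\|y'-y\|^2+\|G(y')-G(y)\|^2\le CA^2\psi. \tag{22}$$

Let $\bar B=\bar F_l-\bar F_k-(\bar G_k,\bar y_l-\bar y_k)$. By (19), the difference $B(y,y')-\bar B$ equals

$$(\bar G_l-\bar G_k,\,y'-\bar y_l)-(G(y)-\bar G_k,\,\bar y_l-\bar y_k)$$

up to a term of modulus at most $C$. Only components in $W$ enter these two products. Hence

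$$B(y,y')\ge\bar B-C_1\psi^{1/2}, \tag{23}$$

where $C_1$ is independent of $A$ and $D$.

We write $\bar B=B_1+B_2+B_3$, where

$$B_1=(\sigma_k,z_k-z_l),\qquad B_2=\sum_p\big(R_p(t_p(k)),\,X_p(t_p(k))-X_p(t_p(l))\big),$$

$$B_3=\bar F_l-\bar F_k+\sum_p\big(H_p(t_p(k)),\,X_p(t_p(l))-X_p(t_p(k))\big).$$

The number $B_1/A^2$ counts the even $i$ with $k-r<i<k$ whose clock is down in stage $l$. It has one further unit if $k$ is odd and clock $k+1$ is up in stage $l$. For $l>k$, the count includes the even integers in $(k-r,\min\{k-1,l-r\}]$. There are at least $\lfloor\min\{\Delta,r-1\}/2\rfloor$ of them. For $l=k+1$, the total count is $1$ for either parity of $k$. Thus

$$B_1\ge0,\qquad B_1\ge\tfrac14A^2\min\{\Delta,r\}\quad\text{if }l>k.$$

From (16), (17) and $\nu\ge r/211$, we obtain

$$B_2\ge C^{-1}\psi\,\mathbf 1_{\{\Delta\ge7r\}},\qquad |B_3|\le CDr\mu,\qquad B_3=-D(l-k)\quad\text{if }\Delta\le nr.$$

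We now choose $D=C_1+1$. If $\Delta\ge7r$, then (23) gives

$$B(y,y')\ge C^{-1}r\mu^{3/2}-CDr\mu .$$

We fix an absolute constant $M\ge7$ such that the right-hand side is at least $\psi/(2C)$ for $\mu\ge M$. We then choose $A^2=8MD$, and assume $n\ge M$. This settles the case $\Delta\ge Mr$.

If $\Delta<Mr$, then $\psi^{1/2}\le\Delta$ and $\psi\le M^{1/2}\Delta$. In this case (23) gives

$$B(y,y')\ge(D-C_1)\Delta=\Delta\qquad\text{for }l<k,$$

$$B(y,y')\ge\Big(\frac{A^2}{4M}-D-C_1\Big)\Delta=\Delta\qquad\text{for }l>k.$$

The constants $A,D,M$ are now fixed, and we absorb them into $C$. In all cases,

$$B(y,y')\ge C^{-1}\psi. \tag{24}$$

Together with (22), this proves (20).

**Step 5. Extension of the data.** We have $B(y,y')+B(y',y)=(G(y')-G(y),y'-y)$. For points of different stages, (22) and (24) therefore imply

$$\|y'-y\|\ge C^{-1}\psi^{1/2}.$$

Thus the sets $Y_k$, $0\le k<Pr$, are disjoint, and the periodic sequence $u^t=y_{tr}$ is nonconstant. By (21), the map equal to $T_k$ on $Y_k$ has Lipschitz constant at most $Cn^{-1/2}$. Let $T$ be its Kirszbraun extension to $V$.

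By (20), the triples $\big(y,\ G(y)-\theta y,\ \Phi(y)-\frac\theta2\|y\|^2\big)$ satisfy (13) with $\ell=2/\theta$. We interpolate them and add $\frac\theta2\|\cdot\|^2$. This gives a functional $F_0$ with convexity constant $\theta$, whose derivative has Lipschitz constant $\theta+2/\theta$, and

$$F_0'(y)+T(y)=\rho(y),\qquad y\in Y_k .$$

Let $\Gamma$ be the set of finest nodes lying outside all the open cubes. We put

$$F(v)=F_0(v)+\Lambda\sum_{x\in\Gamma}v(x),\qquad \Lambda>0 .$$

The linear term changes neither of the two constants. It remains to verify (6) at every prescribed step.

Suppose first that $\phi_{jx}$ is positive at a node of $\Gamma$. The prescribed correction is zero, and $g_{jx}(u^t)=0$ by (D3). There are finitely many steps in a period. For $\Lambda$ large enough, we therefore have $s\ge0$ at all such steps, in all variants.

Otherwise, $\phi_{jx}$ vanishes outside the cubes. The set where it is positive is connected, so it belongs to the space of one cube, and the linear term does not contribute to $s$.

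- If this cube is a clock, both $T(\hat y)$ and $T(y^+)$ lie in $W$ and are orthogonal to $\phi_{jx}$.
- If it is a working cube, then $T(\hat y)=T(y^+)$ in every variant, because $T_k$ depends only on $\lfloor t(k)/\kappa\rfloor$.

In both cases $s=(\rho(y^+),\phi_{jx})$, and (6) follows from Step 2.

By uniqueness in (6), all the variants follow the prescribed sequence. Finally, we divide $F$ and $T$ by $\theta$ and undo the dilation. Then (3) holds with $\beta_0=1+2/\theta^2$, and the Lipschitz constant of $T$ is at most

$$Cn^{-1/2}\le C\,2^{-J/640}\le2^{-J/700}$$

for large $J$. ∎

## 5. The number of levels

We return to the notation of Section 2. Fix one of the four variants of Algorithm 1, one of the node orders of Section 2, and $\beta\ge\beta_0$. Let $J_*(c)$ be the least $J$ for which the iterates fail to converge to the solution of (5), for some $u^0\in K$ and some $F,T$ satisfying (3) and (4).

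**Corollary 1.** *For all sufficiently small $c>0$,*

$$\frac1C\log_2\frac1{\beta c}\ \le\ J_*(c)\ \le\ 700\log_2\frac1c+1 .$$

*Failure occurs, for suitable data, at every $J\ge700\log_2(1/c)$.*

*Proof of Corollary 1.* The upper bound and the last assertion follow from Theorem 2.1. The lower bound is due to Badea [3]. We include a crude version of his argument, which makes clear that it needs no locality of $F$ or $T$.

Let $u$ solve (5), and put $E(v)=F(v)+(T(u),v)$. A cycle has $N\le2\cdot8^J$ steps. Let $\omega$ be the sum of the norms of its corrections, and let $\varepsilon=\|u^{t+1}-u\|$. Condition (6) says that $s(z-w)\ge0$ for all $z\ge-g_{jx}(u^t)$. Taking $z=0$ and summing over the steps, we get from (3) and (4)

$$E(u^t)-E(u^{t+1})\ge\frac{\omega^2}{2N}-c(\varepsilon+\omega)\omega . \tag{25}$$

Next take $z=g_{jx}(u)-g_{jx}(u^t)$. The maps $v\mapsto v^{[j]}$ are nonexpansive in the maximum norm, so $|z|\le2\|u-u^t\|_{L^\infty}$. Moreover, $\sum(z-w)\phi_{jx}=u-u^{t+1}$. Summing again, and using (2) and (5), we obtain

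$$(1-c)\varepsilon^2\le\big(F'(u^{t+1})+T(u^{t+1}),u^{t+1}-u\big)\le\beta C^J\omega(\varepsilon+\omega).$$

For $c\le1/2$, this gives $\varepsilon\le\beta C^J\omega$. If $c\le\beta^{-1}C^{-J}$ with a sufficiently large $C$, the right-hand side of (25) is therefore at least $\omega^2/(4N)$. Since $E$ is bounded below, $\omega$ and $\varepsilon$ tend to zero. ∎

We end with the scope of these results. For the method and the class of data considered here, no condition polynomial in $J$ can replace (1). Nor can such a condition be recovered by freezing $T$ for a number of cycles polynomial in $J$. The result is asymptotic: we have not optimized the exponent $1/700$, and a large gap separates it from the exponent $1/2$ in (1). The proof does not cover dimensions one and two, where the condition in [3] is polynomial. Whether an exponential condition is necessary when $F$ is the Dirichlet energy, or when $F'$ and $T$ are local quasi-linear operators, is not decided here.
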